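# Locating Central Solutions in Convex Programming

Claude

*Autonomous unpublished manuscript*

## Abstract

In linear programming, interior-point methods can be made to converge to a center of the solution set. We determine how much of this remains true when a linear function is minimized over a convex body in $\mathbf R^n$ with a $\nu$-self-concordant barrier. First, for $n\ge3$ and a generic truncated convex cone (in the sense of Baire category), *every* self-concordant barrier has divergent central paths. Second, we give a predictor-corrector algorithm whose major iterates converge for every body, barrier and nonzero objective. Started near the analytic center, it reaches relative accuracy $\epsilon$ in $O(\sqrt\nu\,[\ln(1/\epsilon)+n\ln(n\nu)])$ Newton steps. Its limit has depth at least $0.99\cdot2^{-k}$ in a $k$-dimensional solution set, where depth generalizes the smallest barycentric coordinate in a simplex. Third, $2^{-k}$ is the best depth that an always convergent deterministic method can guarantee, if it depends continuously on the objective vector or sees a smooth convex objective through a local oracle. No such oracle method always finds the center of gravity, the center of the largest inscribed ellipsoid, or a weighted analytic center.

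**Keywords:** Self-concordant barrier, central path, center of the solution set, convergence of iterates.

**Abbreviated Title:** Locating Central Solutions

## 1 Introduction

When an optimization model has many solutions, one often wants a solution that lies well inside the solution set. Such a point reveals which constraints are active on the whole set, and it leaves room for later adjustment. In linear programming, interior-point methods provide one. McLinden (Ref. 1) and Megiddo (Ref. 2) showed that a weighted central path ends at the corresponding weighted analytic center of the solution set. Zhang and El-Bakry (Ref. 3) preferred this center, on computational grounds, to the center of gravity and to the center of the largest inscribed ellipsoid. By shrinking the neighborhoods of the path, they obtained a polynomial algorithm that converges to it. For equal weights, Gonzaga and Tapia (Ref. 4) showed that the shrinking is unnecessary.

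The polynomial iteration bound of interior-point methods extends to every convex set with a self-concordant barrier (Ref. 5). Our objective is to decide whether convergence to a central solution extends as well.

We consider the problem

$$\text{minimize } c^Tx\quad\text{subject to } x\in K, \tag{1}$$

where $c\ne0$, $n\ge2$, and $K\subset\mathbf R^n$ is a convex body, i.e., a compact convex set with nonempty interior. The optimal value is $v^*$, the solution set is $\mathcal S$, and $k=\dim\mathcal S$.

The *depth* of a point $x$ in a compact convex set $Q$ is

$$\delta(x,Q)=\max\{\lambda\in[0,1]:\ \ell(x)\ge\lambda\max_Q\ell\ \text{ for every affine } \ell \text{ that is nonnegative on } Q\}. \tag{2}$$

By separation, $\delta(x,Q)\ge\lambda$ if and only if

$$\text{for every } u\in Q \text{ there is } v\in Q \text{ with } x=\lambda u+(1-\lambda)v. \tag{3}$$

Thus $\delta/(1-\delta)$ is Minkowski's symmetry function (Ref. 6). The depth is positive exactly on the relative interior $ri(Q)$. In a simplex it equals the smallest barycentric coordinate. By a classical inequality, the center of gravity has depth at least $1/(\dim Q+1)$.

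Beyond linear programming, the following is known. The central path of a semidefinite program converges, though not always to the analytic center (Ref. 7). So do weighted semidefinite paths (Ref. 8) and the paths of problems with analytic data (Ref. 9). These results rest on the tameness of semialgebraic and analytic sets. In contrast, Gilbert, Gonzaga and Karas (Ref. 10) constructed smooth convex objectives whose logarithmic barrier path does not converge. Bolte and Pauwels (Ref. 11) constructed a Legendre function with a divergent path. These two works are the closest to ours. Each concerns a particular barrier or penalty, and leaves open whether a better barrier or another algorithm would succeed.

Convergence without depth is easy. Quadratic regularization selects the least-norm solution, which may lie on the relative boundary. The Steiner points of the level sets, used for chasing nested convex bodies in Ref. 12, converge to a point of $ri(\mathcal S)$. Its depth, however, can be arbitrarily small even in a triangle.

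We prove three results.

1. *No choice of barrier restores convergence.* On a generic truncated cone of dimension $n\ge3$, and on an explicit one in $\mathbf R^3$, every self-concordant barrier has divergent central paths (Theorem 3.1).
2. *A modified algorithm always converges.* For any $\zeta\in(0,1)$, its major iterates converge to a solution of depth at least $(1-\zeta)2^{-k}$. It keeps the usual bound on Newton steps, up to an additive term independent of the accuracy (Theorem 5.1).
3. *The exponential loss is unavoidable.* The value $2^{-k}$ is the exact optimum for always convergent deterministic methods in two models: continuous dependence on the objective vector, and local oracles for smooth convex objectives (Theorem 6.1).

Several classical ideas are used. Both negative results rely on Baire's argument for pointwise limits of continuous functions. The memory of our corrector is organized like a finite-injury priority construction (Ref. 13). The oracle model is that of Nemirovsky and Yudin (Ref. 14).

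Section 2 collects facts about the barrier method, and Section 3 proves that its paths diverge. The modified algorithm is stated in Section 4 and analyzed in Section 5. Section 6 establishes the optimal depth, and Section 7 closes with some remarks.

## 2 Barrier Method

Let $F$ be a convex $C^3$ function on the interior of $K$ that tends to infinity at the boundary, and put $\|h\|_x=(h^T\nabla^2F(x)h)^{1/2}$. We call $F$ a *$\nu$-self-concordant barrier* if

$$|D^3F(x)[h,h,h]|\le2\|h\|_x^3\quad\text{and}\quad|\nabla F(x)^Th|\le\sqrt\nu\,\|h\|_x .$$

Necessarily $\nu\ge1$. We write $\|\cdot\|_x^*$ for the dual norm and $\|\cdot\|$ for the Euclidean norm. For $y\in\mathbf R^n$, let $X(y)$ be the unique point with $\nabla F(X(y))=y$. The central path of (1) is $z(t)=X(-tc)$, $t\ge0$, and $z(0)$ is the analytic center.

The next lemma is standard; see Ref. 5, Chapter 2, and Ref. 15, Chapter 4. Part (4) is the usual Taylor estimate for the conjugate of $F$, which is self-concordant and has gradient $X$.

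**Lemma 2.1 (Nesterov-Nemirovskii)** Let $x=X(y)$ and $u\in K$.

(1) If $\|h\|_x\le1$, then $x+h\in K$. Hence $\|\nabla\ell\|_x^*\le\ell(x)$ for every affine $\ell$ that is nonnegative on $K$.

(2) $y^T(u-x)\le\nu$.

(3) If $y^T(u-x)\ge0$, then $\|u-x\|_x\le\nu+2\sqrt\nu\le3\nu$.

(4) If $s=\|v\|_x^*<1$, then $\|X(y+v)-x-\nabla^2F(x)^{-1}v\|_x\le s^2/(1-s)$.

We need three elementary properties of depth.

**Lemma 2.2** Let $Q$ be compact and convex, and let $x\in Q$.

(1) The function $\delta(\cdot,Q)$ is concave on $Q$.

(2) If an affine subspace $L$ contains $x$, then $\delta(x,Q\cap L)\ge\delta(x,Q)$.

(3) Suppose that the $i$-th coordinate ranges on $Q$ over an interval of length $w>0$, and that $x_i$ is at distance at least $\lambda w>0$ from both ends. Then $\delta(x,Q)\ge\lambda\,\delta(x,Q')$, where $Q'=\{u\in Q:u_i=x_i\}$.

**Proof:** Part (1) follows from (2), and part (2) from (3). For part (3), let $\ell\ge0$ on $Q$ attain its maximum at $u$, and assume by symmetry that $u_i\ge x_i$. Let $v\in Q$ have the smallest $i$-th coordinate. The segment $[u,v]$ meets $Q'$ at a point where $u$ has coefficient $(x_i-v_i)/(u_i-v_i)\ge\lambda$. Hence $\max_{Q'}\ell\ge\lambda\max_Q\ell$. □

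Points near the central path are always deep, in the following sense.

**Lemma 2.3** Suppose that

$$\|x^j-z(t_j)\|_{z(t_j)}\le1/2\quad\text{and}\quad t_j\to\infty. \tag{4}$$

Then every cluster point of $\{x^j\}$ lies in $\mathcal S$ and has depth at least $1/(6\nu+2)$ there. Likewise, $\|x-z(0)\|_{z(0)}\le1/2$ implies $\delta(x,K)\ge1/(6\nu+2)$.

**Proof:** Parts (1) and (2) of Lemma 2.1 give $c^Tx^j-v^*\le3\nu/(2t_j)$, so a cluster point $x$ lies in $\mathcal S$. Let $u\in\mathcal S$. Part (3) gives $\|u-z(t_j)\|_{z(t_j)}\le3\nu$. Therefore $x^j+(x^j-u)/(6\nu+1)$ is within local distance one of $z(t_j)$, and it belongs to $K$. In the limit, $v=x+(x-u)/(6\nu+1)$ is feasible and has value $v^*$. This is (3) with $\lambda=1/(6\nu+2)$. For $t=0$ the same estimate holds for every $u\in K$. □

Our algorithm calls the ordinary barrier method as a subroutine. We use its complexity in the following form; see Ref. 16, Section 2.4.

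**Lemma 2.4 (Nesterov-Nemirovskii, Renegar)** Let $Q$ be a convex body in an affine space, with a $\nu$-self-concordant barrier. From a point of depth at least $\alpha_0>0$, the barrier method finds in $O(\sqrt\nu\ln(2\nu/\alpha_0))$ Newton steps a point within local distance $1/2$ of the analytic center. Given a linear function and $\eta\in(0,1)$, another $O(\sqrt\nu\ln(2\nu/\eta))$ steps produce an interior point whose value exceeds the minimum by at most $\eta$ times the length of the range of the function on $Q$.

We call the first point an *approximate center* and the second an *$\eta$-minimizer*.

## 3 Divergence of Central Paths

Let $n\ge3$, and let $D\subset\mathbf R^{n-1}$ be a convex body. The truncated cone over $D$ is

$$K(D)=\{(su,s):u\in D,\ 0\le s\le1\}.$$

For real $\theta$, define

$$h(\theta)=\max_{u\in D}(\theta u_1-u_2)\quad\text{and}\quad c(\theta)=-\theta e_1+e_2+h(\theta)e_n,$$

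where $e_i$ is the $i$-th unit vector. Then $c(\theta)^Tx\ge0$ on $K(D)$. Equality holds at the origin and at some point with $x_n=1$. We denote the second difference of the convex function $h$ by

$$\Delta(q,\tau)=h(q+\tau)+h(q-\tau)-2h(q).$$

We call $D$ *rough* if, for every open interval $I\subset(0,1)$ and every integer $M\ge1$, there are $q\in I$ and $\tau\in(0,1/M)$ such that

$$\Delta(q,M\tau)<2M\Delta(q,\tau). \tag{5}$$

**Lemma 3.1** The rough bodies form a dense $G_\delta$ set among the convex bodies of $\mathbf R^{n-1}$, in the Hausdorff metric. If $q_1,q_2,\dots$ are the rationals in $(0,1)$, then the planar body

$$D_0=\Big\{\sum_{j\ge1}2^{-j}s_j(1,q_j):0\le s_j\le1\Big\}$$

is rough.

**Proof:** If $h$ is not differentiable at $q$, then $\Delta(q,\tau)/\tau$ has a positive limit as $\tau\downarrow0$. Hence (5) holds for small $\tau$. For $D_0$ we have $h(\theta)=\sum_j2^{-j}\max(\theta-q_j,0)$, which has a kink at every $q_j$.

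For a fixed $M$ and a fixed interval $I$ with rational ends, the bodies that satisfy the condition form an open set. This set is dense, because adding a short segment in the direction $e_1+qe_2$ creates a kink at $q$. Baire's theorem completes the proof. □

Fix a $\nu$-self-concordant barrier on $K(D)$, and write $z(\theta,t)=X(-tc(\theta))$. Where (5) holds, the curve of objectives has an approximate corner. The next lemma shows that self-concordance transmits this corner to the central points.

**Lemma 3.2** Let $r=1/(400\nu)$ and $M\ge3\nu/r$. If (5) holds and $t=r/\Delta(q,\tau)$, then

$$z_n(q+\tau,t)+z_n(q-\tau,t)-2z_n(q,t)\le-\frac1{28800\,\nu^3}. \tag{6}$$

**Proof:** Note that (5) implies $\Delta(q,\tau)>0$. Put $z=z(q,t)$ and $\omega=\|e_n\|_z^*$. There are two solutions whose last coordinates are $0$ and $1$. By Lemma 2.1(3), both are within local distance $3\nu$ of $z$. Together with Lemma 2.1(1), this gives

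$$1/(6\nu)\le\omega\le z_n\le1.$$

Lemma 2.1(2) with $u=0$ gives $tc(q)^Tz\le\nu$. Moreover,

$$c(q+M\tau)+c(q-M\tau)=2c(q)+\Delta(q,M\tau)e_n .$$

Each $c(\theta)$ defines a nonnegative function on $K(D)$. Hence Lemma 2.1(1) and (5) yield

$$t\|c(q)\|_z^*\le\nu\quad\text{and}\quad t\|c(q\pm M\tau)\|_z^*\le tc(q\pm M\tau)^Tz\le2\nu+2Mr. \tag{7}$$

Next, write

$$c(q\pm\tau)-c(q)=\frac{c(q\pm M\tau)-c(q)}M-b_\pm e_n .$$

Convexity of $h$ gives $b_\pm\ge0$, and (5) gives

$$b_++b_-=\Delta(q,M\tau)/M-\Delta(q,\tau)<\Delta(q,\tau).$$

By (7), the vectors $v_\pm=-t[c(q\pm\tau)-c(q)]$ satisfy

$$\|v_\pm\|_z^*\le3\nu/M+2r+r\le4r\quad\text{and}\quad v_++v_-=-re_n .$$

We apply Lemma 2.1(4) to $v_+$ and $v_-$ and add the last coordinates. The left side of (6) is then at most

$$-r\omega^2+\frac{32\,\omega r^2}{1-4r}.$$

Since $32r/(1-4r)\le1/(12\nu)\le\omega/2$, this is at most $-r\omega^2/2$, and (6) follows. □

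**Theorem 3.1** Let $D$ be rough, and let $F$ be any $\nu$-self-concordant barrier on $K(D)$, with any finite $\nu$. Then, for all $\theta\in(0,1)$ outside a set of first category,

$$\limsup_{t\to\infty}z_n(\theta,t)-\liminf_{t\to\infty}z_n(\theta,t)\ge10^{-6}\nu^{-3}.$$

In particular, the central path diverges for a dense set of $\theta$.

**Proof:** Let $\kappa=10^{-6}\nu^{-3}$. A value of $\theta$ that violates the inequality lies, for some positive integer $N$, in the relatively closed set

$$E_N=\{\theta\in(0,1):|z_n(\theta,t)-z_n(\theta,N)|\le\kappa\ \text{ for all } t\ge N\}.$$

It suffices to show that $E_N$ contains no nondegenerate closed interval.

Suppose that it contains one. For each large $M$, choose $q$ in the middle third of the interval and $\tau<1/M$ satisfying (5). Then $q\pm\tau\in E_N$. Since $h$ is Lipschitz, $t=r/\Delta(q,\tau)$ tends to infinity with $M$. By the uniform continuity of $z_n(\cdot,N)$ on the interval, the left side of (6) has absolute value at most $4\kappa+o(1)$. This contradicts Lemma 3.2. □

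## 4 Modified Algorithm

Theorem 3.1 shows that following the central path ever more closely does not ensure convergence. We therefore use the barrier method only to lower the level set and to measure it. The corrector picks a point of the level set by fixing one coordinate after another near the midpoint of its range. It remembers these choices, and revises one only when its range has shrunk appreciably.

Fix $\eta\in(0,1/12]$. Suppose that the $i$-th coordinate ranges on a set $P$ over an interval of length $w$. To *measure* coordinate $i$ on $P$ is to find two points of $P$ whose $i$-th coordinates $l$ and $u$ are within $\eta w$ of the lower and upper ends, respectively.

The memory consists of records $(i_m,a_m,r_m)$ at positions $m=1,\dots,n$. All positions are empty before the first call, and the records are kept between calls.

**Algorithm 4.1 (Corrector)**

Given a convex body $Q\subset\mathbf R^n$, set $P_0=Q$. For $m=1,\dots,n$, let $J_m=\{1,\dots,n\}\setminus\{i_1,\dots,i_{m-1}\}$ and do

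(1) If position $m$ is empty, set $i_m=\min J_m$ and go to (3).

(2) Measure coordinate $i_m$ on $P_{m-1}$. If

$$l\le a_m-(1-6\eta)r_m\quad\text{and}\quad u\ge a_m+(1-6\eta)r_m, \tag{8}$$

go to (4). Otherwise the record *fails*: replace $i_m$ by its cyclic successor in $J_m$, and empty all later positions.

(3) Measure coordinate $i_m$ on $P_{m-1}$. Create a new record with $a_m=(l+u)/2$ and $r_m=(u-l)/2$.

(4) Set $P_m=\{x\in P_{m-1}:x_{i_m}=a_m\}$.

After the loop, return the single point of $P_n$.

On a level set $\{x\in K:c^Tx\le\gamma\}$ with $\gamma>v^*$ we use the barrier $F(x)-\ln(\gamma-c^Tx)$. On a slice through its interior we use the restriction of this barrier. All these barriers have parameter at most $\nu+1$. By Lemma 2.3, their approximate centers have depth at least

$$\alpha=1/(6\nu+8).$$

**Algorithm 4.2 (Predictor-Corrector with Memory)**

Given $\zeta\in(0,1)$, set $\eta=\zeta/(6n)$ and $\rho=(\eta/\nu)^n$. Let $Q_0=K$, and compute an approximate center $z^0$ of $K$ from a given interior point. For $j=1,2,\dots$, do

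(1) Compute a $\rho\alpha$-minimizer $y$ of $c^Tx$ on $Q_{j-1}$. Set

$$\gamma_j=c^T[y+\rho(z^{j-1}-y)]\quad\text{and}\quad Q_j=\{x\in K:c^Tx\le\gamma_j\}.$$

Compute an approximate center $z^j$ of $Q_j$, starting from $p=y+(\rho/2)(z^{j-1}-y)$.

(2) Apply Algorithm 4.1 to $Q_j$, measuring by the barrier method. Let $x^j$ be the point returned.

We call $x^j$ the $j$-th *major iterate*. The starting points for the slices in step (2) are given in the proof of Lemma 5.3.

## 5 Convergence Properties

The first two lemmas concern the corrector alone. In both, it is applied successively to convex bodies $Q_1\supset Q_2\supset\cdots$.

**Lemma 5.1** Let $(i,a,r)$ be a record at position $m$. Then $r>0$. In the call that creates it, and in each call that retains it, the range $R$ of coordinate $i$ on $P_{m-1}$ satisfies

$$[a-(1-6\eta)r,\ a+(1-6\eta)r]\subset R\subset[a-(1+3\eta)r,\ a+(1+3\eta)r]. \tag{9}$$

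When the record fails, the length of $R$ is at most $1-\eta$ times its length at creation.

**Proof:** We use induction on $m$. By (9) for the earlier positions, each earlier cut passes through the relative interior of the set being cut. Hence $\dim P_{m-1}=n-m+1$, and the length $w$ of $R$ at creation is positive. The measurement gives $2r\ge(1-2\eta)w$. Thus $r>0$ and $\eta w\le3\eta r$, which proves (9) at creation.

While the record is retained, the earlier records are unchanged, so $R$ can only shrink. This preserves the second inclusion, and test (8) gives the first.

Suppose that the record fails, say with $u<a+(1-6\eta)r$. The upper end of $R$ is now at most $u+\eta w<a+(1-3\eta)r$. At creation it was at least $a+r$. So the length has dropped by at least $3\eta r\ge\eta w$. □

**Lemma 5.2** Let $S=\bigcap_jQ_j$ have dimension $k$. The points returned by the corrector converge to some $x^*\in S$ with

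$$\delta(x^*,S)\ge\Big(\frac{1-6\eta}2\Big)^k. \tag{10}$$

From some call on, they lie in a fixed affine subspace $L$ with $L\cap S=\{x^*\}$.

**Proof:** Call a position *settled* if only finitely many records are created there. A new record at one position forces new records at all later positions. Hence the settled positions are $1,\dots,s$ for some $s\ge0$. Let $L_m$ be the affine subspace defined by the final records at positions $1,\dots,m$, and put $L=L_s$. For large $j$, the returned point lies in $Q_j\cap L$.

We claim that the nested sets $Q_j\cap L$ shrink to a point. This is clear if $s=n$. Otherwise, records fail at position $s+1$ infinitely often, and $i_{s+1}$ cycles through all coordinates not fixed by $L$. By Lemma 5.1, the range of each such coordinate on $Q_j\cap L$ shrinks by the factor $1-\eta$ infinitely often. This proves the claim. The returned points therefore converge to the single point $x^*$ of $S\cap L$.

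Let $m\le s$. By compactness, the range of coordinate $i_m$ on $S\cap L_{m-1}$ is the intersection of its ranges on the sets $Q_j\cap L_{m-1}$. Hence this range satisfies (9). In particular, $a_m$ is interior to it, so

$$\dim(S\cap L_m)=\dim(S\cap L_{m-1})-1.$$

It follows that $s=k$. By (9), the distance from $a_m$ to either end of the range, divided by the length of the range, is at least

$$\frac{1-6\eta}{(1-6\eta)+(1+3\eta)}\ge\frac{1-6\eta}2 .$$

Since $\delta(x^*,\{x^*\})=1$, applying Lemma 2.2(3) $k$ times gives (10). □

**Lemma 5.3** In Algorithm 4.2, let $G_j=\max_{Q_j}c^Tx-v^*$. The sets $Q_j$ are nested convex bodies containing $\mathcal S$, and $G_j\le2\rho G_{j-1}$. Each major iteration takes $O(n\sqrt\nu\ln(\nu/\eta))$ Newton steps.

**Proof:** Write $z=z^{j-1}$, $G=G_{j-1}$ and $g=c^T(z-y)$. By (2), $c^Tz-v^*\ge\alpha G$, while $c^Ty-v^*\le\rho\alpha G$. As $\rho\le1/4$, we have $3\alpha G/4\le g\le G$. Consequently $v^*<\gamma_j<c^Tz$, and

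$$\gamma_j-v^*\le\rho\alpha G+\rho g\le\min(2\rho G,\ 3\rho g).$$

This proves the first assertions.

By Lemma 2.2(1), the point $p$ has depth at least $\lambda=\rho\alpha/2$ in $Q_{j-1}$. For every $u\in Q_j$ we also have

$$\gamma_j-c^Tp=\rho g/2\ge\lambda(\gamma_j-c^Tu).$$

Hence $(p-\lambda u)/(1-\lambda)\in Q_j$, and $\delta(p,Q_j)\ge\lambda$. By Lemma 2.4, step (1) takes $O(\sqrt\nu\ln(\nu/\rho))=O(n\sqrt\nu\ln(\nu/\eta))$ Newton steps.

For step (2), suppose that an approximate center $z'$ of $P_{m-1}$ is available and is interior to $Q_j$. For $m=1$ it is $z^j$. The measurements at position $m$ take $O(\sqrt\nu\ln(\nu/\eta))$ steps. Let $(i,a,r)$ be the resulting record. The last measurement gives two points of $P_{m-1}$ whose $i$-th coordinates are at most $a-r/2$ and at least $a+r/2$. By (9), $|z_i'-a|\le2r$. So the segment between the two points contains a point $y'$ with $y_i'=a-(z_i'-a)/4$.

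The point $(z'+4y')/5$ lies in $P_m$ and is interior to $Q_j$. By parts (1) and (2) of Lemma 2.2, its depth in $P_m$ is at least $\alpha/5$. From it, an approximate center of $P_m$ is found in $O(\sqrt\nu\ln(2\nu))$ steps. Summing over $m$ completes the proof. □

We can now state the main result on the algorithm.

**Theorem 5.1** Let $K$ be any convex body with a $\nu$-self-concordant barrier, and let $c\ne0$. Let $\{x^j\}$ be generated by Algorithm 4.2 from a point of depth at least $\alpha_0>0$ in $K$. Then:

(1) for each $\epsilon\in(0,1)$, a major iterate with $c^Tx^j-v^*\le\epsilon(\max_Kc^Tx-v^*)$ is produced within

$$O\Big(\sqrt\nu\,\Big[\ln\frac1{\alpha_0\epsilon}+n\ln\frac{n\nu}\zeta\Big]\Big)$$

Newton steps, and all later major iterates satisfy the same inequality;

(2) $x^j$ converges to a point $x^*\in ri(\mathcal S)$ with $\delta(x^*,\mathcal S)\ge(1-\zeta)2^{-k}$;

(3) $\|x^j-x^*\|=O(\operatorname{dist}(x^j,\mathcal S))$ as $j\to\infty$, with a constant that may depend on the problem and the run.

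**Proof:** (1) Put $\Lambda=n\ln(\nu/\eta)$. By Lemma 5.3, a major iteration costs $O(\sqrt\nu\,\Lambda)$ steps and multiplies $G_j$ by at most $2e^{-\Lambda}\le e^{-\Lambda/2}$. Since $x^j\in Q_j$, at most $1+2\ln(1/\epsilon)/\Lambda$ iterations are needed. Lemma 2.4 bounds the cost of finding $z^0$.

(2) We have $\bigcap_jQ_j=\mathcal S$ and $(1-6\eta)^k\ge1-6\eta k\ge1-\zeta$. Now apply Lemma 5.2.

(3) Since $x^*\in ri(\mathcal S)$ and $L\cap\mathcal S=\{x^*\}$, the subspace $L$ meets the affine hull of $\mathcal S$ only at $x^*$. The distance from $x\in L$ to that hull is therefore a norm of $x-x^*$. This norm is equivalent to the Euclidean one, and it does not exceed $\operatorname{dist}(x,\mathcal S)$. □

## 6 Optimality of the Depth Bound

Cluster points of the central path have depth at least $1/(6\nu+2)$, whereas Theorem 5.1 promises only about $2^{-k}$. We now show that this loss is forced by the demand for convergence. We consider two classes of deterministic methods, with no bound on their computational effort.

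A *continuous method* is applied to a fixed body and a family of objectives $c(\theta)$, $0<\theta<1$. We require only that, after countably many values of $\theta$ are removed, every iterate is a continuous function of $\theta$. This covers path-following schemes with prescribed step lengths, for any barrier. It also covers every algorithm that reads finitely many digits of $\theta$ before each output, even with complete knowledge of the body.

A *local-oracle method* minimizes a convex function $f$ on a cube and makes finitely many queries before each output. The answer to a query at $x$ is the same for any two functions that agree near $x$. For example, it may consist of the exact values of $f$ and of all its derivatives at $x$.

Both lower bounds come from one family of sets. Let $C=[0,1]^k$; interiors of subsets of $C$ are taken relative to $C$. List the nonempty polytopes in $C$ with rational vertices as $B_1,B_2,\dots$, each appearing infinitely often. For an irrational $\theta\in(0,1)$ with continued fraction digits $d_1,d_2,\dots$, put $T_0(\theta)=C$ and

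$$T_j(\theta)=\begin{cases}B_{d_j}&\text{if } B_{d_j}\subset T_{j-1}(\theta),\\ T_{j-1}(\theta)&\text{otherwise,}\end{cases}\qquad T(\theta)=\bigcap_jT_j(\theta).$$

A *cylinder* $U$ is a set of irrationals with prescribed first $j$ digits. We denote the common value of $T_j$ on $U$ by $T_U$. Cylinders are open and closed among the irrationals, and they form a base. We say that $U$ *admits* a nonempty compact convex set $\Sigma$ if $\Sigma\subset\operatorname{int}T_U$.

In the next two lemmas, $\Theta$ consists of all but countably many irrationals in $(0,1)$, and $g:\Theta\to\mathbf R^k$ is a pointwise limit of continuous maps $g_m$. We put

$$\Theta(\Sigma)=\{\theta\in\Theta:\Sigma\subset\operatorname{int}T_j(\theta)\text{ for all } j\}.$$

This set is closed in $\Theta$, and it decreases when $\Sigma$ grows.

**Lemma 6.1** Let $U$ admit $\Sigma$, and let $\epsilon>0$.

(1) There is $\theta\in U\cap\Theta(\Sigma)$ with $T(\theta)=\Sigma$.

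(2) Some cylinder $U'\subset U$ admits $\Sigma$ and satisfies $\operatorname{diam}g(U'\cap\Theta(\Sigma))\le\epsilon$.

**Proof:** (1) Choose decreasing rational polytopes in $T_U$ that contain $\Sigma$ in their interiors and have intersection $\Sigma$. Continue the digits of $U$ with indices of these polytopes. There are uncountably many ways to do so, and one of them gives a point of $\Theta$.

(2) The set $Y=U\cap\Theta(\Sigma)$ is a nonempty $G_\delta$ subset of $\mathbf R$, hence a Baire space. It is covered by the relatively closed sets

$$Y_N=\{\theta\in Y:\|g_m(\theta)-g_N(\theta)\|\le\epsilon/3\text{ for all } m\ge N\}.$$

Some $Y_N$ has an interior point relative to $Y$. Take a cylinder $U'\subset U$ around this point, so small that $U'\cap Y\subset Y_N$ and $\operatorname{diam}g_N(U'\cap Y)\le\epsilon/3$. The diameter bound follows. Since $U'$ meets $\Theta(\Sigma)$, it admits $\Sigma$. □

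**Lemma 6.2** Suppose that $g(\theta)\in T(\theta)$ for all $\theta\in\Theta$, and let $\epsilon>0$. Then, for some $\theta\in\Theta$, the set $T(\theta)$ is a $k$-simplex and $\delta(g(\theta),T(\theta))\le2^{-k}+\epsilon$.

**Proof:** We construct $j$-simplices $\Sigma_j$, $j=0,\dots,k$, by repeatedly splitting the vertex that receives the least weight. Let $\Sigma_0$ consist of the center of $C$, and let $U_{-1}$ be the cylinder with no prescribed digits.

Suppose that $U_{j-1}$ admits $\Sigma_j$. Choose $\epsilon_j>0$ such that points of $\Sigma_j$ at distance at most $2\epsilon_j$ have barycentric coordinates differing by at most $\epsilon$. Lemma 6.1 gives a cylinder $U_j\subset U_{j-1}$ that admits $\Sigma_j$ and satisfies

$$\operatorname{diam}g(U_j\cap\Theta(\Sigma_j))\le\epsilon_j. \tag{11}$$

It also gives $\theta_j\in U_j\cap\Theta(\Sigma_j)$ with $T(\theta_j)=\Sigma_j$. Let $\beta_j$ be the smallest barycentric coordinate of $g(\theta_j)$, and let $v$ be the corresponding vertex. If $j<k$, choose $v'\in\operatorname{int}T_{U_j}$ outside the affine hull of $\Sigma_j$, with $\|v'-v\|\le\epsilon_j$. Put $\Sigma_{j+1}=\operatorname{conv}(\Sigma_j\cup\{v'\})$. Then $U_j$ admits $\Sigma_{j+1}$, and the construction continues.

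Both $\theta_j$ and $\theta_{j+1}$ lie in $U_j\cap\Theta(\Sigma_j)$. By (11), $\|g(\theta_{j+1})-g(\theta_j)\|\le\epsilon_j$. Replace $v'$ by $v$ in the barycentric representation of $g(\theta_{j+1})$. This gives a point of $\Sigma_j$ within $2\epsilon_j$ of $g(\theta_j)$. Hence the coordinates of $v$ and $v'$ in $g(\theta_{j+1})$ sum to at most $\beta_j+\epsilon$, and

$$\beta_{j+1}\le(\beta_j+\epsilon)/2.$$

Since $\beta_0=1$, we obtain $\beta_k\le2^{-k}+\epsilon$. □

The next lemma realizes the sets $T(\theta)$ by smooth objectives.

**Lemma 6.3** For each irrational $\theta\in(0,1)$ there is a convex $C^\infty$ function $f_\theta$ on $[0,1]^{k+1}$ whose set of minimizers is $T(\theta)\times\{\theta\}$. The functions can be chosen so that, if $x$ does not minimize $f_\theta$, then $f_{\theta'}=f_\theta$ near $x$ for all $\theta'$ in some cylinder containing $\theta$.

**Proof:** Let $I_j$ be the closure of the cylinder given by the first $j$ digits of $\theta$. The polytopes $R_j=T_j(\theta)\times I_j$ decrease from the whole cube to $T(\theta)\times\{\theta\}$. Put $\psi(s)=\int_0^se^{-1/u}\,du$ for $s>0$, and $\psi(s)=0$ otherwise. This function is convex and $C^\infty$, with $0\le\psi'<1$. Sum $\psi(a^Tx-b)$ over a fixed system of inequalities $a^Tx\le b$ for $R_j$, and rescale. This gives a smooth convex $\phi_j$, with $0\le\phi_j\le1$ on the cube, that vanishes exactly on $R_j$.

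Starting from $f_0=0$, and writing $E_j=f_j-\min f_j$, define

$$f_{j+1}=f_j+\lambda_j\,\psi\big(2^{-j}(1+\phi_{j+1})-E_j\big). \tag{12}$$

Here $\lambda_j\in(0,2^{-j-2}]$ depends only on the first $j+1$ digits. It is chosen so that the added term has $C^j$ norm at most $2^{-j}$ on the cube. The function $(a,b)\mapsto a+\lambda_j\psi(b-a)$ is convex and nondecreasing in both arguments. Hence every $f_j$ is convex, and the limit $f_\theta$ is convex and $C^\infty$.

We show by induction that $E_j$ vanishes exactly on $R_j$. On $R_{j+1}$, the function $f_{j+1}$ equals $\min f_j+\lambda_j\psi(2^{-j})$. Elsewhere it exceeds this value by

$$E_j+\lambda_j\big[\psi(2^{-j}(1+\phi_{j+1})-E_j)-\psi(2^{-j})\big]\ge(1-\lambda_j)E_j .$$

The left side is also positive where $E_j=0$ and $\phi_{j+1}>0$. This completes the induction. As $\sum_j\lambda_j\le1/2$, it also shows that $E_i\ge E_j/2$ for $i\ge j$. So the minimizers of $f_\theta$ are the points of $\bigcap_jR_j$.

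Finally, let $x\notin R_j$. On a neighborhood of $x$, all $E_i$ with $i\ge j$ are bounded below by some $\kappa>0$, whatever the digits after the $j$-th. The term added in (12) at stage $i$ vanishes there once $2^{1-i}\le\kappa$. Thus $f_\theta$ is determined near $x$ by finitely many digits. □

The last lemma shows that the value $2^{-k}$ is attained by a center that depends on the set alone. We use Michael's theorem (Ref. 17): a lower semicontinuous map from a metric space to the nonempty closed convex subsets of $\mathbf R^n$ has a continuous selection.

**Lemma 6.4** There is a Hausdorff continuous map $\sigma$ on the nonempty compact convex subsets of $\mathbf R^n$ such that $\sigma(S)\in S$ and $\delta(\sigma(S),S)\ge2^{-\dim S}$.

**Proof:** The set $\Gamma(S)=\{x\in S:\delta(x,S)\ge2^{-\dim S}\}$ is closed and convex, and it contains the center of gravity. It remains to show that, if $S_j\to S$, every $x\in\Gamma(S)$ is a limit of points of $\Gamma(S_j)$.

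Let $d=\dim S$, and let $\pi$ be the orthogonal projection onto the affine hull of $S$. Then $\pi S_j\to S$, and $\dim\pi S_j=d$ for large $j$. We first find $x_j\to x$ with $\delta(x_j,\pi S_j)\ge2^{-d}$. For $d=0$ this is trivial, and for $d=1$ we take midpoints. For $d\ge2$, the center of gravity has depth greater than $2^{-d}$, so by concavity it suffices to treat points $x$ with $\delta(x,S)>2^{-d}$. With such a point as the origin,

$$(1-o(1))S\subset\pi S_j\subset(1+o(1))S.$$

By (3), we may then take $x_j=x$ for large $j$.

Let $y_j$ be the center of gravity of the fiber $S_j\cap\pi^{-1}(x_j)$. This fiber has dimension at most $m=\dim S_j-d$. For each $u\in S_j$, property (3) of $x_j$ gives $v\in S_j$ such that $2^{-d}u+(1-2^{-d})v$ lies in the fiber. Hence every affine $\ell\ge0$ on $S_j$ attains at least $2^{-d}\max_{S_j}\ell$ on the fiber. Therefore

$$\delta(y_j,S_j)\ge2^{-d}/(m+1)\ge2^{-d-m}.$$

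Thus $y_j\in\Gamma(S_j)$. Since $\|y_j-\pi y_j\|\to0$, we have $y_j\to x$. □

**Theorem 6.1** Let $k\ge1$, and put $c(\theta)=-2\theta e_1+e_2$. There is a convex body $K\subset\mathbf R^{k+2}$ such that the following hold for every $\epsilon>0$.

(1) Suppose that a continuous method converges to a solution of (1) for every objective $c(\theta)$, $0<\theta<1$. Then, for some $\theta$, the solution set is a $k$-simplex in which the limit has depth at most $2^{-k}+\epsilon$.

(2) Suppose that a local-oracle method converges to a minimizer for every convex $C^\infty$ function on $[0,1]^{k+1}$. Then, for some such function, the minimizers form a $k$-simplex in which the limit has depth at most $2^{-k}+\epsilon$.

(3) In each setting, some method always converges to a solution of depth at least $2^{-d}$, where $d$ is the dimension of the solution set.

**Proof:** (1) Let $A$ be the closure of

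$$\{(\theta,\theta^2,u):\theta\in(0,1)\text{ irrational},\ u\in T(\theta)\},$$

and put $K=\operatorname{conv}A$. Since $T(\theta)=C$ for infinitely many $\theta$, the set $K$ is a convex body. On $A$ we have $c(\theta)^Tx=(x_1-\theta)^2-\theta^2$.

Let $\theta$ be irrational. For each $j$, all irrationals $\theta'$ close to $\theta$ satisfy $T(\theta')\subset T_j(\theta)$. So the points of $A$ with $x_1=\theta$ form the convex set $\{(\theta,\theta^2)\}\times T(\theta)$, which is therefore the solution set. Now apply Lemma 6.2 to the last $k$ coordinates of the iterates.

(2) Run the method on the functions $f_\theta$ of Lemma 6.3. Let $Z$ be the set of $\theta$ for which some query point is a minimizer. For $\theta\in Z$, let the first such query be the $N$-th. The earlier answers are the same throughout some cylinder $U$ containing $\theta$, and so is the $N$-th query point. Its last coordinate is $\theta$. Thus the pair $(U,N)$ determines $\theta$, and $Z$ is countable.

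For $\theta\notin Z$, Lemma 6.3 shows that each iterate is constant on a cylinder containing $\theta$. Now apply Lemma 6.2 to the first $k$ coordinates of the iterates.

(3) In the first setting, output $(\theta,\theta^2,\sigma(T_m(\theta)))$ for irrational $\theta$. For rational $\theta$, output the center of gravity of the solution set.

In the second setting, query the gradient at a dense sequence $y_1,y_2,\dots$ in the cube, and output $\sigma(O_m)$, where

$$O_m=\{x\in[0,1]^{k+1}:\nabla f(y_i)^T(x-y_i)\le0,\ i\le m\}.$$

Every $O_m$ contains all minimizers. If $x$ is not a minimizer, then $\nabla f(y)^T(x-y)>0$ for $y$ slightly displaced from $x$ toward a minimizer. By density, the same holds for some $y_i$. Hence $O_m$ decreases to the set of minimizers. In both settings, Lemma 6.4 completes the proof. □

We draw two consequences. In the second, a weighted analytic center is defined as in Ref. 3. Each slack $x_i$ or $1-x_i$ of the cube has a fixed positive weight. The center maximizes, over the solution set, the weighted sum of the logarithms of those slacks that do not vanish identically on it.

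**Corollary 6.1**

(1) Let the body $K$ of Theorem 6.1 carry a $\nu$-self-concordant barrier with $6\nu+2<2^k$. Every continuous method whose iterates satisfy (4) diverges for some $\theta$.

(2) Fix one of the following centers of the solution set: the center of gravity, the center of the inscribed ellipsoid of maximum relative volume, or a weighted analytic center. No local-oracle method converges to it for all convex $C^\infty$ functions on $[0,1]^3$.

**Proof:** (1) If the method always converged, Lemma 2.3 would contradict Theorem 6.1(1).

(2) Suppose that such a method exists, and run it on the functions $f_\theta$ with $k=2$. As in the proof of Theorem 6.1(2), Lemma 6.1 applies to the first two coordinates of its limit. These coordinates form the chosen center of $T(\theta)$.

Let $\Sigma=[0,1]\times\{0\}$, and let $\Sigma_\tau$ be the triangle obtained by adding the vertex $(0,\tau)$. A cylinder that admits $\Sigma$ also admits $\Sigma_\tau$ for small $\tau>0$, and $\Theta(\Sigma_\tau)\subset\Theta(\Sigma)$. By Lemma 6.1, the center of $\Sigma_\tau$ must therefore tend to that of $\Sigma$ as $\tau\downarrow0$.

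For the first two centers, the first coordinate is $1/3$ for $\Sigma_\tau$ and $1/2$ for $\Sigma$. For the third, let $w_1,w_1',w_2$ be the weights of $x_1,1-x_1,x_2$. The first coordinate tends to $w_1/(w_1+w_1'+w_2)$ for $\Sigma_\tau$, while it is $w_1/(w_1+w_1')$ for $\Sigma$. Each case gives a contradiction. □

Every convex body in $\mathbf R^n$ has a barrier with $\nu=n$ (Ref. 18). Hence barriers satisfying the hypothesis of Corollary 6.1(1) exist for all $k\ge6$.

## 7 Concluding Remarks

In linear programming, one algorithm can combine polynomial complexity, convergence of the iterates, and a limit of inverse polynomial depth. For general convex bodies the first two properties remain compatible, although on a generic truncated cone no self-concordant barrier makes all central paths converge. In the two models of Section 6, convergence limits the guaranteed depth to exactly $2^{-k}$. Algorithm 4.2 comes within any prescribed factor $1-\zeta$ of this value without knowing $k$.

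The negative results use sets with structure at infinitely many scales, and they do not apply to methods restricted to linear or semidefinite programs. The positive result concerns the major iterates only, counts exact Newton steps, and includes no superlinear rate. The limit of Algorithm 4.2 may depend on the barrier and the starting point. The center $\sigma$ of Lemma 6.4 depends on the solution set alone, but we do not know whether such a center can be located efficiently.
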